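# ENCODING ATTACKS ON RATE-ENCODED SPIKING NEURAL NETWORKS REDUCE TO INPUT ATTACKS AT NEAR-OPTIMAL LATENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rate-encoded Spiking Neural Network (SNN) can be attacked at the image, before Bernoulli sampling, or at the spikes, after it. Networks that resist the first attack can fail under the second, and the usual remedy is adversarial training. We prove that the two threat models become equivalent when the network is preceded by a layer that records $M$ frames and keeps $T$ random time slots of each pixel. Consider any network, any image with $d$ pixels, and any attacker flipping $k$ spikes per frame. Once $M$ is of order $kT^2\log^2(dT)$, the network's input is close in total variation to the clean encoding of an image perturbed by at most $(1+\gamma)k$ in $l_1$-norm, for any fixed $\gamma>0$. Thus all input-space robustness, certified or not, transfers to the encoding space without retraining. This latency is optimal up to one logarithmic factor among all defenses, including adversarial training: some tasks that are robustly solvable in the input space at latency $T$ require latency $\Omega(kT^2\log d)$ in the encoding space.

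## 1 INTRODUCTION

Spiking neural networks compute on binary spikes over discrete time, so a static image must first be converted to spike trains. Rate encoding lets a pixel $x_i\in[0,1]$ fire independently with probability $x_i$ in each of $T$ frames. This randomness gives SNNs some natural robustness to adversarial examples (Sharmin et al., 2020). Mukhoty et al. (2024) certified that robustness by randomized smoothing (Cohen et al., 2019). Anonymous (2027), the starting point of the present work, improved the certified $l_1$ radius to $\frac{p_a-p_b}{2(T+1)}$, where $p_a,p_b$ are the top two class probabilities.

These guarantees assume that the attacker moves before the spikes are drawn. The Sparse Encoding Attack (SEA) of Mukhoty et al. (2025) moves afterwards and flips $k$ spikes in each frame. The two budgets are comparable, since an $l_1$ perturbation of size $k$ changes $k$ spikes per frame on average. Their effects differ. On CIFAR-10, Anonymous (2027) report accuracy 54.47% under an input attack of radius 10, but 30.81% under an encoding attack with $k=10$. They attribute the failure under encoding attacks to the loss of the encoder's randomness, and conclude that adversarial training is required.

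This leaves a basic question. Is robustness to encoding attacks a separate property that must be trained for, or does it follow from input robustness? If it follows, how much latency does it cost?

One could observe enough frames to estimate the image within $l_1$ distance $k$ and then encode it again. That takes about $(d/k)^2$ frames. We show that the true cost is only polylogarithmic in $d$, and determine it up to one logarithm.

**Contributions:**

- We give a network-independent layer that turns every encoding attack of budget $k$ into an input attack of radius $(1+\gamma)k$, using $O(kT^2\log^2(dT))$ frames (Theorem 4). The network still runs for $T$ steps, and its clean accuracy is unchanged.
- We show that no defense can achieve this with $o(kT^2\log d)$ frames. Even if the input radius exceeds $k$ by an arbitrarily large constant factor, $\Omega(kT^2)$ frames are needed (Theorem 6).

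## 2 BACKGROUND AND RELATED WORK

For $\mathbf x\in[0,1]^d$, let $\mathrm{Ber}^{(T)}(\mathbf x)$ be the law of a $d\times T$ binary array with independent entries, those in row $i$ having mean $x_i$. Columns are called frames. Let $\mathcal B(\mathbf x,K)=\{\mathbf x'\in[0,1]^d:\|\mathbf x'-\mathbf x\|_1\le K\}$.

A *classifier of latency $T$* is any map, possibly randomized, from $\{0,1\}^{d\times T}$ to labels. This includes every SNN. It also includes the Monte Carlo approximation of a smoothed SNN from $m$ encodings, which has latency $mT$.

**Definition 1.** *For a distribution of labeled images $(\mathbf x,y)$, the input-robust accuracy of a latency-$T$ classifier $F$ is*
$$\mathrm{Acc}_{\rm in}(F,K)=\mathbb E_{(\mathbf x,y)}\ \min_{\mathbf x'\in\mathcal B(\mathbf x,K)}\ \mathbb P_{Z\sim \mathrm{Ber}^{(T)}(\mathbf x')}[F(Z)=y].$$

**Definition 2.** *An encoding attack of budget $k$ at latency $M$ is a randomized map from $Z\sim\mathrm{Ber}^{(M)}(\mathbf x)$ to a binary array $\tilde Z$ with $\|\tilde Z-Z\|_0\le kM$. The encoding-robust accuracy of a latency-$M$ classifier $F$ is*
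$$\mathrm{Acc}_{\rm enc}(F,k)=\mathbb E_{(\mathbf x,y)}\,\mathbb E_Z\ \min_{\|\tilde Z-Z\|_0\le kM}\mathbb P[F(\tilde Z)=y].$$

The attacker is computationally unbounded. It knows the image, the label, the classifier and all $M$ frames, but not the classifier's random choices. SEA is the special case with at most $k$ flips in every frame.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $1\le k\le d$ and
$$\kappa=k\ln(ed/k).$$
A bit of mean $p$ has entropy at most $p\ln(e/p)$. By concavity, a random $E\in\{0,1\}^d$ therefore satisfies
$$\sum_i H(E_i)\le a\kappa\qquad\text{whenever } \mathbb E\|E\|_0\le ak,\ a\ge 1.\tag{1}$$

For $X\in\{0,1\}^{d\times N}$, let $\bar X$ be the average of its frames. Put $\|\mathbf a\|_{\mathbf x}^2=\sum_i x_ia_i^2$. The following is a Bernstein form of a known bound (Russo & Zou, 2016; Xu & Raginsky, 2017).

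**Lemma 1.** *Let $X\sim\mathrm{Ber}^{(N)}(\mathbf x)$. Let $\mathbf a\in[-b,b]^d$ be a function of a finite-valued variable $U$ with $I(U;X)\le I_0$. Then*
$$\mathbb E\langle \mathbf a,\bar X-\mathbf x\rangle\le 2\sqrt{\mathbb E\|\mathbf a\|_{\mathbf x}^2\,I_0/N}+bI_0/N .$$

*Proof.* Take $0<t\le1/b$. For fixed $\mathbf a$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives $\mathbb E\exp(tN\langle\mathbf a,\bar X-\mathbf x\rangle-t^2N\|\mathbf a\|_{\mathbf x}^2)\le1$. The Donsker–Varadhan inequality then bounds the left side of the lemma by $t\,\mathbb E\|\mathbf a\|_{\mathbf x}^2+I_0/(tN)$. Optimize over $t$. □

**Defenses against spike flips.** Certified training (Liang et al., 2022) and discrete smoothing (Lee et al., 2019) protect binary inputs by changing the network or adding noise to its input. They do not relate the two threat models.

**Adaptive and oblivious adversaries.** The closest work is in robust statistics. Blanc et al. (2022) proposed subsampling to turn an adversary who corrupts an i.i.d. sample into one who corrupts its distribution. Blanc & Valiant (2025) proved that this works with polynomially many samples. Canonne et al. (2023) separated the two adversaries for Gaussian mean testing.

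If frames are treated as samples, the resulting oblivious adversary may choose any nearby law on $\{0,1\}^d$, including laws with strong correlations between pixels. An input attack produces only product laws, so those reductions do not answer our question. Our first step (Lemma 2) adapts the conditioning argument of Blanc & Valiant, which builds on correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012) and is related to finite de Finetti theorems (Diaconis & Freedman, 1980). The near-optimal latency comes from the second step (Lemma 3).

## 3 FROM ENCODING ATTACKS TO INPUT ATTACKS

### 3.1 The Subsampling Layer

The layer $\Pi$ maps $M$ frames to $T$ frames. **Independently for each pixel**, it draws a uniformly random ordered $T$-tuple of distinct time slots and outputs the entries in those slots. It maps $\mathrm{Ber}^{(M)}(\mathbf x)$ exactly to $\mathrm{Ber}^{(T)}(\mathbf x)$, so $F\circ\Pi$ and $F$ have the same clean accuracy.

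The output law depends only on each pixel's spike count. Hence count-preserving retiming attacks (Yu et al., 2026) have no effect on it.

Subsampling whole frames would fail for every $M$. At $\mathbf x=(\frac12,\dots,\frac12)$, one flip per frame gives every frame even parity. For any $\mathbf x'\in\mathcal B(\mathbf x,d/4)$, a clean frame is even with probability $\frac12+\frac12\prod_i(1-2x_i')\le\frac12+2^{-d-1}$.

### 3.2 The Reduction

The first lemma shows that the attacked output resembles a clean encoding of some random image.

**Lemma 2.** *Let $n$ be a positive integer with $nT\le M/2$, and fix an image $\mathbf x$ and an encoding attack of budget $k$. There are an integer $0\le s<nT$, an array $X\sim\mathrm{Ber}^{(N)}(\mathbf x)$ with $N=M-s$, a finite-valued variable $W$ on the same probability space, and a function $\mathbf p(W)\in[0,1]^d$ such that:*

1. *the law of $\Pi(\tilde Z)$ is within total variation distance $\sqrt{2T\kappa/n}$ of the mixture $\mathbb E\,\mathrm{Ber}^{(T)}(\mathbf p(W))$;*
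2. *$\|\mathbf p(W)-\mathbb E[\bar X\mid W]\|_1\le kM/N$;*
3. *$I(W;X)\le s\kappa$.*

The proof is in Appendix A.1. The lemma does not yet give an input attack, because $\mathbf p(W)$ is close to $\mathbb E[\bar X\mid W]$ rather than to $\mathbf x$. Flipped spikes can reveal the sampling noise in other pixels, so the drift $\mathbb E[\bar X\mid W]-\mathbf x$ can have $l_1$-norm far above $k$. To make the drift negligible in relative entropy by item 3, we would need $M$ of order $\kappa^2T^3$.

Our key lemma removes the drift much earlier. For $f:\{0,1\}^{d\times T}\to[0,1]$, write $G_f(\mathbf x)=\mathbb E_{Z\sim\mathrm{Ber}^{(T)}(\mathbf x)}f(Z)$.

**Lemma 3.** *Let $\alpha,\gamma\in(0,1]$, let $X\sim\mathrm{Ber}^{(N)}(\mathbf x)$, and let $W$ be finite-valued. Suppose that*
$$I(W;X)\le\alpha kN\qquad\text{and}\qquad T^2\kappa\ln(edT)\le\alpha N.$$
*If $\mathbf p(W)\in\mathcal B(\mathbb E[\bar X\mid W],(1+\gamma/2)k)$ always, then for every $f$,*
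$$\mathbb E\,G_f(\mathbf p(W))\le\max_{\mathbf x'\in\mathcal B(\mathbf x,(1+\gamma)k)}G_f(\mathbf x')+C\sqrt\alpha/\gamma .$$

The proof is in Appendix A.2. Together, the two lemmas give the main result.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\gamma,\epsilon\in(0,1]$ and*
$$M\ \ge\ \frac{C_0\,kT^2\,\ln(ed/k)\,\ln(edT)}{\gamma^2\epsilon^4}.\tag{2}$$
*For every $\mathbf x\in[0,1]^d$ and every encoding attack of budget $k$, there is a random image $\mathbf x'\in\mathcal B(\mathbf x,(1+\gamma)k)$ such that the law of $\Pi(\tilde Z)$ is within total variation distance $\epsilon$ of $\mathbb E\,\mathrm{Ber}^{(T)}(\mathbf x')$.*

*Proof.* Put $n=\lceil8T\kappa/\epsilon^2\rceil$ and $\alpha=18\gamma^2\epsilon^2/C_0$. By (2),
$$nT\le \frac{9T^2\kappa}{\epsilon^2}\le\frac{\alpha M}{2\ln(edT)}.$$
For large $C_0$, Lemma 2 applies, with $N\ge M/2$ and error at most $\epsilon/2$. The display also gives $s\kappa\le\alpha kN$, $T^2\kappa\ln(edT)\le\alpha N$ and $M/N\le1+\alpha\le1+\gamma/2$. Thus Lemma 3 applies, and for large $C_0$ its error is at most $\epsilon/2$. Hence every $f$ satisfies
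$$\mathbb E f(\Pi(\tilde Z))\le\max_{\mathbf x'\in\mathcal B(\mathbf x,(1+\gamma)k)}G_f(\mathbf x')+\epsilon.\tag{3}$$
Let $P$ be the law of $\Pi(\tilde Z)$. Let $\mathcal Q$ be the convex hull of the laws $\mathrm{Ber}^{(T)}(\mathbf x')$ over this ball, which is compact. By the minimax theorem, the distance from $P$ to $\mathcal Q$ is
$$\min_{Q\in\mathcal Q}\max_f(\mathbb E_Pf-\mathbb E_Qf)=\max_f\min_{Q\in\mathcal Q}(\mathbb E_Pf-\mathbb E_Qf)\le\epsilon.\qquad\square$$

### 3.3 Input vs. Encoding Robust Accuracy

**Corollary 5.** *Under (2), for every data distribution and every classifier $F$ of latency $T$,*
$$\mathrm{Acc}_{\rm in}(F,(1+\gamma)k)-\epsilon\ \le\ \mathrm{Acc}_{\rm enc}(F\circ\Pi,k)\ \le\ \mathrm{Acc}_{\rm in}(F,(1-\gamma)k)+\epsilon .$$

*Proof.* For the left inequality, apply (3) to $f(Z)=\mathbb P[F(Z)\ne y]$ and the optimal encoding attack.

For the right inequality, let $\mathbf x'$ be the optimal input attack of radius $(1-\gamma)k$. Couple $\mathrm{Ber}^{(M)}(\mathbf x)$ and $\mathrm{Ber}^{(M)}(\mathbf x')$ optimally and independently in each entry. The number of differences has mean and variance at most $(1-\gamma)kM$. It exceeds $kM$ with probability at most $1/(\gamma^2kM)\le\epsilon$. Outside that event, the coupling is a valid encoding attack. □

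The corollary transfers the *true* input robustness of $F$. It is not limited by the radius that a particular certificate can establish.

## 4 ADVERSARIAL ATTACKS THAT NO DEFENSE CAN STOP

A defense trained for a specific task might be expected to need far fewer frames than $\Pi$. In the worst case it does not.

**Theorem 6.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $K\ge k\ge C_1$ and $d\ge C_1(KT)^6$. Suppose that either*

*(a) $M\le c_1k^2T^2/K$, or*

*(b) $K\le 3k/2$ and $M\le c_1kT^2\ln d$.*

*Then there is a balanced two-class distribution on $[0,1]^d$ for which some classifier of latency $T$ has $\mathrm{Acc}_{\rm in}(\cdot,K)\ge0.99$, while every classifier of latency $M$ has $\mathrm{Acc}_{\rm enc}(\cdot,k)\le0.51$. If also $k\ge C_1\ln M$, the attack can be restricted to $k$ flips in every frame.*

The proof is in Appendix B. In the construction, dim "flag" pixels point to groups of pixels that are slightly brighter in one class. An input attacker can create flags, but cannot afford to brighten the groups. An encoding attacker sees the spikes, and can flag groups that look bright by chance.

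With $M=T$, part (a) shows that an input radius $K$ can coexist with the failure of every classifier at budget $O(1+\sqrt{K/T})$. Part (b) nearly matches Theorem 4.

To state the match, let $M^\star(k,T,d)$ be the least $M$ with the following property: whenever a task on $[0,1]^d$ has a latency-$T$ classifier with $\mathrm{Acc}_{\rm in}(\cdot,3k/2)\ge0.99$, it has a latency-$M$ classifier with $\mathrm{Acc}_{\rm enc}(\cdot,k)\ge0.9$.

**Corollary 7.** *For $k\ge C_1$ and $d\ge C_1(3kT/2)^6$,*
$$c\,kT^2\ln d\ \le\ M^\star(k,T,d)\ \le\ C\,kT^2\ln^2 d .$$

*Proof.* Apply Theorem 6(b), and Corollary 5 with $\gamma=1/2$ and $\epsilon=0.09$. □

## 5 LIMITATIONS AND FUTURE WORK

A factor $\ln d$ separates the bounds in Corollary 7. When $K\gg k$, we do not know whether a task-specific defense can approach the lower bound $k^2T^2/K$. Our constants are large and we report no experiments, so adversarial training may remain preferable at very short latency. The layer must keep its time slots secret, and it preserves input robustness without creating any.

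For signed rate encoding, Theorem 4 applies to the $2d$ positive and negative channels. The simulated input may then activate both channels of a pixel, and we have not treated the restriction to a single sign.

## A APPENDIX: ROBUSTNESS PROOFS

### A.1 Removing Correlations: Proof of Lemma 2

Apply an independent uniform permutation of the time slots to each row, using the same permutation for $Z$ and $\tilde Z$. Keep the same names for the permuted arrays. Then:

- $Z$ still has law $\mathrm{Ber}^{(M)}(\mathbf x)$.
- The law of $(Z,\tilde Z)$ is invariant under permuting the slots of any single row. We call this row exchangeability.
- Any $T$ consecutive frames of $\tilde Z$ have the law of the output of $\Pi$.

Let $E=Z\oplus\tilde Z$. Each frame of $E$ has expected weight at most $k$, so (1) applies to it with $a=1$.

Let $W_s$ be the first $s$ frames of $\tilde Z$, and define
$$\phi(s)=\sum_iH(\tilde Z_{i,s+1}\mid W_s),\qquad 0\le s<M.$$
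By row exchangeability, $\phi$ is non-increasing. Put $h=\sum_iH(Z_{i,1})$. By (1), $\phi(0)\le h+\kappa$. By the chain rule,
$$\sum_{s<M}\phi(s)\ge H(\tilde Z)\ge H(Z)-H(E)\ge M(h-\kappa).$$
Therefore $\sum_{s<M}(\phi(0)-\phi(s))\le2M\kappa$. Since $nT\le M/2$, monotonicity gives $\phi(0)-\phi(nT)\le4\kappa$. So some $s\in\{0,T,\dots,(n-1)T\}$ satisfies
$$\phi(s)-\phi(s+T)\le4\kappa/n.\tag{4}$$

Set $W=W_s$ and $p_i(W)=\mathbb E[\tilde Z_{i,s+1}\mid W]$. Let $X$ be the last $N$ frames of $Z$, and let $Y$ be frames $s+1,\dots,s+T$ of $\tilde Z$.

*Item 1.* Each entry in row $i$ of $Y$ has conditional mean $p_i(W)$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid W)\,\|\,\mathrm{Ber}^{(T)}(\mathbf p(W))\big)=T\phi(s)-H(Y\mid W).$$
Expand $H(Y\mid W)$ entry by entry. In the term for $\tilde Z_{i,t}$, exchange slots $t$ and $s+T+1$ of row $i$. This moves none of the conditioning entries, and all of them belong to $W_{s+T}$. So the term is at least $H(\tilde Z_{i,s+T+1}\mid W_{s+T})$.

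Summing gives $H(Y\mid W)\ge T\phi(s+T)$. By (4), the expected relative entropy is at most $4T\kappa/n$. Pinsker's and Jensen's inequalities give item 1.

*Item 2.* By row exchangeability, $\mathbf p(W)$ is the conditional mean of the average of the last $N$ frames of $\tilde Z$. That average is always within $l_1$ distance $kM/N$ of $\bar X$.

*Item 3.* The variable $W$ is determined by the first $s$ frames $Z_{\le s}$ and $E_{\le s}$. Since $Z_{\le s}$ is independent of $X$,
$$I(W;X)\le I(E_{\le s};X\mid Z_{\le s})\le H(E_{\le s})\le s\kappa.\qquad\square$$

### A.2 Removing the Drift: Proof of Lemma 3

We need two auxiliary facts. The first is a gradient estimator whose weighted second moment does not depend on $d$. It uses the variance reduction of U-statistics (Hoeffding, 1948).

**Lemma 8.** *For every $f:\{0,1\}^{d\times T}\to[0,1]$ there is a map $\mathbf u:\{0,1\}^{d\times2T}\to\mathbb R^d$ such that, for every $\mathbf q\in[0,1]^d$ and $V\sim\mathrm{Ber}^{(2T)}(\mathbf q)$,*
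$$\mathbb E\,\mathbf u(V)=\nabla G_f(\mathbf q),\qquad\sum_iq_i(1-q_i)\,\mathbb E\,u_i(V)^2\le T/4 .$$

*Proof.* Let $g(V)=\mathbb E_\Pi f(\Pi(V))$, where $\Pi$ keeps $T$ of the $2T$ slots in each row. Then $\mathbb Eg(V)=G_f(\mathbf q)$. Let $\partial_{it}g$ be the value of $g$ with entry $(i,t)$ set to 1, minus its value with that entry set to 0. Define $u_i=\sum_t\partial_{it}g$. Differentiating the product law gives $\mathbb E\mathbf u=\nabla G_f$.

By continuity, it suffices to prove the inequality for $\mathbf q\in(0,1)^d$. Expand $f$ and $g$ in the orthonormal functions
$$e_S=\prod_{(i,t)\in S}\frac{V_{it}-q_i}{\sqrt{q_i(1-q_i)}}.$$
Say that $S$ has type $(r_1,\dots,r_d)$ if it has $r_i$ entries in row $i$, and put $r=\sum_ir_i$. There are $n_T=\prod_i\binom T{r_i}$ sets of this type in $T$ frames, and $n_{2T}=\prod_i\binom{2T}{r_i}$ in $2T$ frames.

Averaging over $\Pi$ sends $e_S$ to the average of the $n_{2T}$ functions of its type. Summing over sets of one type, we obtain
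$$\sum_S\hat g(S)^2=\frac{\big(\sum_S\hat f(S)\big)^2}{n_{2T}}\le\frac{n_T}{n_{2T}}\sum_S\hat f(S)^2\le2^{-r}\sum_S\hat f(S)^2 .$$
Since $r2^{-r}\le\frac12$ and $\mathrm{Var}f\le\frac14$,
$$\sum_{i,t}q_i(1-q_i)\,\mathbb E(\partial_{it}g)^2=\sum_S|S|\,\hat g(S)^2\le\tfrac18 .$$
Finally, $u_i^2\le2T\sum_t(\partial_{it}g)^2$. □

The second fact is a quantitative form of the theorem of Hsu & Robbins (1947).

**Lemma 9.** *Let $\bar Y_j$ be the average of $j$ independent copies of a centered variable $Y$ of variance $\sigma^2$. For every $\lambda>0$,*
$$\sum_{j\in\{1,2,4,\dots\}}j\,\mathbb P(|\bar Y_j|>\lambda)\le C\sigma^2/\lambda^2 .$$

*Proof.* Scale so that $\lambda=1$. The terms with $j\le2\sigma^2$ sum to at most $4\sigma^2$. For $j>2\sigma^2$, the truncation $Y\mathbb I[|Y|\le j]$ has mean at most $\sigma^2/j<\frac12$ in absolute value. A union bound and the fourth moment of the centered truncated average give
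$$j\,\mathbb P(|\bar Y_j|>1)\le j^2\,\mathbb P(|Y|>j)+Cj^{-2}\,\mathbb E\big[Y^4\mathbb I[|Y|\le j]\big]+C\sigma^4/j .$$
Sum over powers of two exceeding $2\sigma^2$, taking the first two sums inside the expectation. Each of the three geometric series contributes at most $C\sigma^2$. □

*Proof of Lemma 3.* Complementing a row of spikes replaces $x_i$ by $1-x_i$ and preserves the statement. So assume that every $x_i\le\frac12$. Write
$$G=G_f,\qquad \boldsymbol\xi=\bar X-\mathbf x,\qquad \boldsymbol\nu=\mathbb E[\boldsymbol\xi\mid W],\qquad\lambda=8/(\gamma k).$$

**Step 1: a penalized attack.** Convolve the function $\lambda(\|\boldsymbol\delta\|_1-(1+3\gamma/4)k)_+$ with a smooth probability density supported in the $l_1$ ball of radius $\gamma k/8$. The result is a smooth function $\Omega\ge0$ with $\|\nabla\Omega\|_\infty\le\lambda$. It vanishes when $\|\boldsymbol\delta\|_1\le(1+\gamma/2)k$, and exceeds 1 when $\|\boldsymbol\delta\|_1>(1+\gamma)k$. For $\mathbf w\in[0,1]^d$, define
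$$\Phi(\mathbf w)=\max_{\mathbf q\in[0,1]^d}\big[G(\mathbf q)-\Omega(\mathbf q-\mathbf w)\big].$$
The choice $\mathbf q=\mathbf w$ has non-negative value, so every maximizer lies in $\mathcal B(\mathbf w,(1+\gamma)k)$. Consequently,
$$G(\mathbf p(W))\le\Phi(\mathbf x+\boldsymbol\nu),\qquad\Phi(\mathbf x)\le\max_{\mathcal B(\mathbf x,(1+\gamma)k)}G .$$
It remains to prove that $\mathbb E\Phi(\mathbf x+\boldsymbol\nu)-\Phi(\mathbf x)\le C\sqrt\alpha/\gamma$.

Put $\mathbf x_\theta=\mathbf x+\theta\boldsymbol\nu\in[0,1]^d$. For each of the finitely many values of $W$, the map $\theta\mapsto\Phi(\mathbf x_\theta)$ is Lipschitz. Almost every $\theta\in(0,1)$ is therefore a point of differentiability for all of them. Fix such a $\theta$. Choose a maximizer $\mathbf q=\mathbf q(W)$ at $\mathbf x_\theta$, and set $\boldsymbol\psi=\nabla\Omega(\mathbf q-\mathbf x_\theta)$.

The objective at this fixed $\mathbf q$ touches $\Phi$ from below. So the derivative of $\Phi(\mathbf x_\theta)$ in $\theta$ is $\langle\boldsymbol\psi,\boldsymbol\nu\rangle$. Since $\boldsymbol\psi$ is a function of $W$, it suffices to show that
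$$\mathbb E\langle\boldsymbol\psi,\boldsymbol\xi\rangle\le C\sqrt\alpha/\gamma,\tag{5}$$
and then integrate over $\theta$. From the construction and first-order optimality,
$$\|\mathbf q-\mathbf x_\theta\|_1\le2k,\qquad\|\boldsymbol\psi\|_\infty\le\lambda,\qquad\psi_i=\partial_iG(\mathbf q)\ \text{ if }0<q_i<1.\tag{6}$$

**Step 2: exceptional pixels.** Let $D=\{i:|q_i-x_i|>x_i/2\}$ and $\beta=\mathbb E\sum_{i\in D}|q_i-x_i|$. The vector with entries $a_i=\mathrm{sign}(q_i-x_i)\,\mathbb I[i\in D]$ is a function of $W$ and has $\mathbb E\|\mathbf a\|_{\mathbf x}^2\le2\beta$. By (6), and Lemma 1 with $I_0=kN$,
$$\beta\le2k+\theta\,\mathbb E\langle\mathbf a,\boldsymbol\xi\rangle\le3k+2\sqrt{2\beta k}\le7k+\beta/2 .$$
Thus $\beta\le14k$, and
$$\mathbb E\sum_{i\in D}x_i\le28k.\tag{7}$$
Call $i$ *regular* if $i\notin D$ and $x_i>0$. A regular pixel has $x_i/2\le q_i\le3/4$. Hence $q_i(1-q_i)\ge x_i/8$ and $\psi_i=\partial_iG(\mathbf q)$. Pixels with $x_i=0$ do not contribute to $\|\cdot\|_{\mathbf x}$.

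**Step 3: fresh encodings of $\mathbf q$.** Given $W$, draw $V_1,V_2,\dots$ independently from $\mathrm{Ber}^{(2T)}(\mathbf q)$, and independently of $X$. By Lemma 8, $\mathbb E[u_i(V_1)\mid W]=\psi_i$ for regular $i$, and
$$\sum_{i\text{ regular}}x_i\,\mathbb E[u_i(V_1)^2\mid W]\le2T.\tag{8}$$
We claim that
$$I(V_1,\dots,V_j;X)\le6jT\kappa.\tag{9}$$
By convexity of relative entropy and independence of the entries of $X$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}^{(1)}(\mathbf x_\theta)\,\|\,\mathrm{Ber}^{(1)}(\mathbf x)\big)\le\frac1N\sum_{i,t}I(X_{it};W)\le\frac{I(X;W)}N\le k.$$
So $2jT$ frames drawn from $\mathbf x_\theta$ carry at most $2jTk$ nats about $W$. Couple them entrywise with the frames of $V_1,\dots,V_j$. By (6), each frame has at most $2k$ differences in expectation. By (1), the array of differences has entropy at most $4jT\kappa$. Hence $I(V_1,\dots,V_j;W)\le6jT\kappa$, and data processing gives (9).

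**Step 4: a multilevel estimate of $\boldsymbol\psi$.** We combine chaining of mutual information (Asadi et al., 2018) with antithetic multilevel differences (Giles, 2015). Clipping is needed because (8) gives no control of $\mathbf u$ on $D$.

Let $\chi$ clip each coordinate to $[-2\lambda,2\lambda]$. Let $\bar{\mathbf u}_j$ be the average of $\mathbf u$ over $V_1,\dots,V_j$, and let $\bar{\mathbf u}_j'$ be its average over $V_{j+1},\dots,V_{2j}$. Let $J$ be the power of two in $[kT,2kT)$. Define
$$\Delta_1=\chi(\bar{\mathbf u}_1),\qquad\Delta_{2j}=\chi(\bar{\mathbf u}_{2j})-\tfrac12\chi(\bar{\mathbf u}_j)-\tfrac12\chi(\bar{\mathbf u}'_j),\qquad\mathbf r=\boldsymbol\psi-\chi(\bar{\mathbf u}_J).$$
The pairs $(\bar{\mathbf u}_j,\boldsymbol\xi)$ and $(\bar{\mathbf u}'_j,\boldsymbol\xi)$ have the same law. With sums running over $j=1,2,4,\dots,J$, the expectations therefore telescope:
$$\mathbb E\langle\boldsymbol\psi,\boldsymbol\xi\rangle=\mathbb E\langle\mathbf r,\boldsymbol\xi\rangle+\sum_j\mathbb E\langle\Delta_j,\boldsymbol\xi\rangle.\tag{10}$$

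*The remainder.* We have $\|\mathbf r\|_\infty\le3\lambda$, and $|r_i|\le|\bar u_{J,i}-\psi_i|$. By (7) and (8),
$$\mathbb E\|\mathbf r\|_{\mathbf x}^2\le2T/J+252\lambda^2k\le C/(\gamma^2k).$$
Apply Lemma 1 with $U=(W,V_1,\dots,V_J)$, for which $I(U;X)=I(W;X)\le\alpha kN$. This gives $\mathbb E\langle\mathbf r,\boldsymbol\xi\rangle\le C\sqrt\alpha/\gamma$.

*The levels.* Always $\|\Delta_j\|_\infty\le4\lambda$. Suppose that $i$ is regular and that both $\bar u_{j,i}$ and $\bar u'_{j,i}$ are within $\lambda$ of $\psi_i$. Then none of the three averages is clipped in coordinate $i$, so $\Delta_{2j,i}=0$. Hence
$$\mathbb E[\Delta_{2j,i}^2\mid W]\le32\lambda^2\,\mathbb P\big(|\bar u_{j,i}-\psi_i|>\lambda\mid W\big).$$
Together with $|\Delta_{1,i}|\le|u_i(V_1)|$, Lemma 9 gives $\sum_jj\,\mathbb E[\Delta_{j,i}^2\mid W]\le C\,\mathbb E[u_i(V_1)^2\mid W]$. Using (8) on regular pixels and (7) on $D$,
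$$\sum_jj\,\mathbb E\|\Delta_j\|_{\mathbf x}^2\le CT+CJ\lambda^2k\le CT/\gamma^2.\tag{11}$$

The vector $\Delta_j$ is a function of $V_1,\dots,V_j$ alone, and there are at most $2\ln(edT)$ levels. By Lemma 1, (9), Cauchy–Schwarz and (11),
$$\begin{aligned}\sum_j\mathbb E\langle\Delta_j,\boldsymbol\xi\rangle&\le C\sqrt{\frac{T\kappa}N}\sum_j\sqrt{j\,\mathbb E\|\Delta_j\|_{\mathbf x}^2}+\frac{C\lambda JT\kappa}N\\&\le\frac C\gamma\left(\sqrt{\frac{T^2\kappa\ln(edT)}N}+\frac{T^2\kappa}N\right)\le\frac{C\sqrt\alpha}\gamma .\end{aligned}$$
Substituting both bounds in (10) proves (5), and with it the lemma. □

## B APPENDIX: PROOF OF THEOREM 6

### B.1 The Task

Put $A=2\cdot10^6$. In case (a), let $n=\lceil2KT\rceil$. In case (b), let $n=2\lfloor0.9kT\rfloor$. Let $B=\lfloor d/(n(n+1))\rfloor$. For large $C_1$,
$$n\ge A,\qquad KT\le6n/7,\qquad n\le 3KT,\qquad B\ge\max\{(100n)^4,\sqrt d\}.$$

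Divide the pixels into $n$ *sectors* of $B$ *groups* each, and set any leftover pixels to 0. A group consists of one *flag* pixel and $n$ *payload* pixels. By default, flags have intensity 0 and payload pixels have intensity $\frac12$. In each sector, mark one group uniformly and independently at random. Put $\eta=\sqrt{A/T}/n$.

- **Class 1:** marked groups have flag intensity $1/T$ and payload intensity $\frac12+\eta$.
- **Class 0:** all payloads keep intensity $\frac12$. In case (a), marked groups have flag intensity $1/T$. In case (b), all flags are 0.

### B.2 Robustness in the Input Space

For a group $b$, let $\zeta_b$ indicate that its flag fires at least once in the $T$ frames. Let $R_b$ be the sum of $2Z_{it}-1$ over its payload pixels and all frames. Put $\mu=2nT\eta=2\sqrt{AT}$. The classifier outputs 1 exactly when
$$\Lambda=\sum_b\zeta_bR_b>\mu n/28 .$$

Fix an image $\mathbf x$ of either class and any $\mathbf x'\in\mathcal B(\mathbf x,K)$. All the variables $\zeta_b,R_b$ are independent, and $\mathrm{Var}R_b\le nT$. We have $\mathbb ER_b=\mu+e_b$ for marked groups in class 1, and $\mathbb ER_b=e_b$ otherwise, where $\sum_b|e_b|\le2TK\le2n$.

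If flag $b$ has perturbed intensity $v_b$, then $\mathbb E\zeta_b=1-(1-v_b)^T$. By concavity, this lies between $\frac12\min\{1,Tv_b\}$ and $Tv_b$. So $\sum_b\mathbb E\zeta_b\le2n$. In class 1, the sum over marked groups is at least $(n-KT)/2\ge n/14$.

Thus $\mathbb E\Lambda\ge\mu n/14-2n$ in class 1, and $\mathbb E\Lambda\le2n$ in class 0. Since $\mu\ge112$, both means are on the correct side of the threshold by at least $\mu n/56$. Also,
$$\mathrm{Var}\,\Lambda\le\sum_b\mathbb E\zeta_b\,\mathbb ER_b^2\le2n^2T+2n\mu^2+8n^2\le5(\mu n)^2/A .$$
By Chebyshev's inequality, the error probability is at most $5\cdot56^2/A<0.01$.

### B.3 The Attack in the Encoding Space

Consider one sector at latency $M$. Let $w=(w_1,\dots,w_B)$ be its payload spike arrays, and let $P_0$ be the uniform law on $w$. Let $\ell(w_b)$ be the likelihood ratio of intensity $\frac12+\eta$ against intensity $\frac12$. Then
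$$\mathbb E_{P_0}\ell=1,\qquad\mathbb E_{P_0}\ell^2=(1+4\eta^2)^{nM}\le e^\rho,\qquad\text{where }\rho=\frac{4AM}{nT}.$$
For small $c_1$, case (a) gives $\rho\le2Ac_1k^2/K^2\le1$, and case (b) gives $\rho\le\frac14\ln d$. In both cases $e^\rho\le\sqrt B$.

Put $\bar\ell(w)=\frac1B\sum_b\ell(w_b)$, and define three laws on pairs $(b,w)$:
$$Q_0=\frac{P_0(w)}B,\qquad Q_1=\frac{P_0(w)\,\ell(w_b)}B,\qquad Q'=\frac{P_0(w)\,\ell(w_b)}{B\,\bar\ell(w)}.$$
Here $Q_y$ is the law of the marked group and the payloads in class $y$. Writing $\mathrm{TV}$ for total variation distance,
$$\mathrm{TV}(Q',Q_1)=\tfrac12\mathbb E_{P_0}|\bar\ell-1|\le\tfrac12\sqrt{(e^\rho-1)/B}\le0.005/n.\tag{12}$$
The $w$-marginal of $Q'$ is $P_0$. So (12) also bounds the distance between the payload laws of the two classes. We first describe the attacks without the budget constraint.

**Case (a).** Since $\rho\le1$, we have $\mathrm{TV}(Q_0,Q_1)\le\frac12\sqrt{e^\rho-1}\le\frac12\sqrt{2\rho}$. With (12), this gives $\mathrm{TV}(Q_0,Q')\le\sqrt{2\rho}$. The laws $Q_0$ and $Q'$ have the same $w$-marginal. They can therefore be coupled as $(b,w)$ and $(b',w)$ with $\mathbb P(b\ne b')\le\sqrt{2\rho}$.

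On class 0, the attacker draws $b'$ from this coupling, independently in each sector, and moves the flag's spike train from group $b$ to group $b'$. It leaves class 1 alone. The number of flips in one frame is twice a binomial variable with mean at most $n\sqrt{2\rho}/T\le6k\sqrt{Ac_1}$. This mean is at most $k/4$ for small $c_1$.

**Case (b).** On class 0, the attacker acts on the first $n/2$ sectors. In each, it picks $b$ with probability proportional to $\ell(w_b)$ and inserts an independent spike train of rate $1/T$ at that flag. On class 1, it deletes all flag spikes in the last $n/2$ sectors. In either class, the number of flips in one frame is binomial with mean $n/(2T)\le0.9k$.

**Conclusion.** In both cases the sectors are independent. By (12), the attacked laws of the two classes are within total variation distance $0.005$.

By the Chernoff bound, a given frame has more than $k$ flips with probability at most $e^{-ck}$. The average number of flips over the $M$ frames obeys the same bound, because Jensen's inequality bounds its exponential moments by those of one frame. For large $C_1$, the total budget $kM$ is therefore exceeded with probability at most $0.005$. If $k\ge C_1\ln M$, a union bound gives the same conclusion for the per-frame budget.

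Let the attacker do nothing whenever it would exceed its budget. The attack is now valid, and the two attacked laws are within distance $0.015$. Every classifier then has accuracy at most $\frac12+0.0075<0.51$. □
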